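# Matching the Best k Solutions with 2k Solutions in Polynomial Time: Decomposable Min-max-min Problems with a Fixed Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** Min-max-min robust optimization asks for $k$ feasible solutions whose cheapest member is as cheap as possible in the worst scenario. For a fixed number $m>k$ of scenarios, this is NP-hard already for shortest paths. We show that $2k$ solutions that are at least as good as the optimal $k$, without any approximation error, can be computed in polynomial time for every fixed $m$. The result holds whenever the feasible set is given by a dynamic program along a tree of the variables, where cancellations are allowed. It covers shortest paths with nonnegative costs in arbitrary graphs, as well as spanning trees and perfect matchings in graphs given with a branch decomposition of logarithmic width. Unless P = NP, the number $2k$ is optimal for shortest paths when $m\ge 2k$, and no constant number of solutions suffices when $m$ is part of the input.

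**Keywords** Robust Optimization · $k$-Adaptability · Discrete Uncertainty · Resource Augmentation

## 1 Introduction

The costs in a combinatorial optimization problem, such as the travel times in a road network, are often unknown when solutions have to be prepared. We consider problems

$$\min_{x\in X}\ c^\top x \tag{M}$$

with $X\subseteq\{0,1\}^n$, where $c$ is only known to belong to a finite set of scenarios $U=\{c_1,\dots,c_m\}$. The classical robust counterpart is

$$\min_{x\in X}\ \max_{c\in U}\ c^\top x. \tag{M$^2$}$$

For many tractable problems (M), it is NP-hard with only two scenarios [1,14].

A less conservative model is based on $k$-adaptability [5,13]. One prepares $k$ solutions and uses the cheapest once the scenario is revealed:

$$\operatorname{opt}(k):=\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}. \tag{M$^3$}$$

Buchheim and Kurtz [7] showed that, for convex uncertainty sets, additional solutions also bring tractability: with $k\ge n+1$, the problem reduces to (M). For finite $U$ they found no such effect [8]. For all fixed $m>k$, Problem (M³) is NP-hard for shortest paths, spanning trees and matchings, although it inherits pseudopolynomial algorithms and approximation schemes from the min-max and multiobjective problems. Later guarantees for intermediate numbers of solutions [15] again concern convex sets.

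In this paper we ask whether additional solutions bring tractability under discrete uncertainty after all. How many solutions does a polynomial-time algorithm need in order to be *at least as good as* $\operatorname{opt}(k)$? Solving each scenario separately shows that $m$ solutions suffice. We are not aware of a better bound for the NP-hard problems above, even for $k=1$. We prove that for shortest paths and fixed $m>k$ the answer is exactly $\min\{m,2k\}$, unless P = NP. In particular, two efficiently computable paths are always as good as the optimal min-max path, however large the fixed number of scenarios is.

The upper bound comes from a stronger statement. We compute a set of solutions such that the cost vector of *every* feasible solution lies in the axis-parallel box spanned by two of them. The closest earlier results concern the existence of such sets. Bárány and Lehel [3] proved that every finite subset of $\mathbb R^m$ is covered by the boxes spanned by a bounded number of its points; see also [16]. Bazgan et al. [4] used the related theory of majority tournaments to prove the existence of small approximate Pareto sets that are exact in some of the objectives. In our setting there are exponentially many points, and it is NP-hard even to decide whether a given box contains one.

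Our algorithm requires a decomposition of $X$ as defined in Section 2, and the exponent of its running time grows quickly with $m$. We do not settle the spanning tree and assignment problems in arbitrary graphs. In Section 3 we prove that the number of solutions cannot be lowered, that $m$ has to be bounded, and that tractability of (M) alone is not enough. Section 4 contains the exchange argument behind the algorithm, which is presented in Section 5.

## 2 Preliminaries

The *value* of a set $S\subseteq X$ is $\max_{c\in U}\min_{x\in S}c^\top x$. We write $Cx=(c_1^\top x,\dots,c_m^\top x)$ and denote by $\operatorname{box}(x,y)$ the smallest closed axis-parallel box containing $Cx$ and $Cy$. A solution $z$ is *covered* by $S$ if $Cz\in\operatorname{box}(x,y)$ for some $x,y\in S$. In this case

$$\min\{c^\top x,\,c^\top y\}\le c^\top z\qquad\text{for all }c\in U. \tag{1}$$

Consider a rooted binary tree whose leaves are the indices $1,\dots,n$. For a node $q$, let $E_q$ be the set of leaves in its subtree.

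**Definition 1** A *decomposition of width $r$* of $X$ consists of such a tree, two vectors $a_e^0,a_e^1\in\mathbb Q^r$ for each leaf $e$, and a bilinear map $B_q:\mathbb Q^r\times\mathbb Q^r\to\mathbb Q^r$ for each inner node $q$, with the following property. For $x\in\{0,1\}^n$ put

$$\varphi_e(x)=a_e^{x_e},\qquad \varphi_q(x)=B_q\big(\varphi_{q'}(x),\varphi_{q''}(x)\big),$$

where $q',q''$ are the children of $q$. Let $\varphi(x)$ be the first entry of the vector obtained at the root. Then $X=\{x:\varphi(x)\ne0\}$.

Thus $X$ is the support of a tensor in the hierarchical format of [12]. The vector $\varphi_q(x)$ depends only on the variables in $E_q$ and plays the role of a state in a dynamic program.

*Example 1* Suppose that membership in $X$ can be checked by reading $x_1,\dots,x_n$ in this order while storing one of $r\ge 2$ states. Take the tree whose inner nodes correspond to the sets $\{1,\dots,i\}$. Encode states and input bits by unit vectors and rejection by the zero vector, and let the last map send the accepting states to the first unit vector. This is a decomposition of width $r$.

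The construction applies to $X=\{0,1\}^n$, to the selection of $p$ out of $n$ items, and to the knapsack problem with polynomially bounded integer weights. It also applies to the $s$-$t$ paths of an acyclic digraph. Here the edges are read in topological order of their tails, and the state is the end of the path built so far. □

*Example 2* Let $G$ be a connected graph with a branch decomposition of width $w$. This is a tree as above whose leaves are the edges of $G$, such that each $E_q$ shares at most $w$ vertices with the remaining edges.

Take the exterior algebra with one generator $\xi_v$ for each vertex except a fixed vertex $v_0$, and put $\xi_{v_0}=0$. To obtain $\varphi_q(x)$, multiply the elements $\xi_u-\xi_v$ over the chosen edges $\{u,v\}\in E_q$, in the order of the leaves. Then discard each monomial that misses the generator of a vertex $v\neq v_0$ all of whose edges lie in $E_q$. At most $2^w$ monomials can remain, and $B_q$ consists of multiplying and discarding.

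At the root only the full monomial remains. Its coefficient is zero unless $|V|-1$ edges are chosen, and in that case it is the determinant of their reduced incidence matrix. So it is nonzero exactly for spanning trees. Giving every vertex a generator and using $\xi_u\xi_v$ in place of $\xi_u-\xi_v$ yields the perfect matchings. Both decompositions have width at most $2^w$. Determinants were used in dynamic programs of this kind in [6]. □

## 3 Complexity

We begin with three limits on what additional solutions can achieve. Parallel edges in the constructions can be removed by subdivision. The first proof combines copies of the standard reduction for (M²) [14].

**Theorem 1** *Fix $k<m$. For the shortest path problem with $m$ nonnegative scenarios, it is NP-hard to compute a set of at most $\min\{m,2k\}-1$ paths of value at most $\operatorname{opt}(k)$.*

*Proof* Let $a_1,\dots,a_p$ be an instance of Partition with sum $2b$, and put $m'=\min\{m,2k\}$. Consider a chain of $p$ pairs of parallel edges, each consisting of an upper and a lower edge. Connect $s$ to $t$ by $k$ internally disjoint copies of this chain.

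In the *first scenario* of a copy, its $l$-th upper edge costs $a_l$ and its lower edges cost zero. In the *second scenario*, upper and lower edges change roles. In both, all edges outside the copy cost $b+1$. We use both scenarios for $m'-k$ of the copies and only the first for the others, which gives $m'$ scenarios. If $m>m'$, we add $c_1/2,c_1/3,\dots$, which changes no value.

If the Partition instance is solvable, then $\operatorname{opt}(k)\le b$. A set of value at most $b$ contains a path in every copy. If it has fewer than $m'$ members, then some copy with two scenarios contains only one of them. This path costs at most $b$ in both scenarios, so it solves the Partition instance. □

**Theorem 2** *Fix $K\in\mathbb N$. If the number of scenarios is part of the input, it is NP-hard to distinguish between $\operatorname{opt}(1)\le1$ and $\operatorname{opt}(K)>1$ for the shortest path problem with nonnegative costs.*

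*Proof* An instance of Label Cover consists of a bipartite graph $(V,W,F)$ without isolated vertices, an alphabet $\Lambda$, and a map $\pi_f:\Lambda\to\Lambda$ for each $f\in F$. A labeling $a:V\cup W\to\Lambda$ satisfies $f=\{v,w\}$, with $v\in V$, if $\pi_f(a(w))=a(v)$. By [2,17], there is a fixed alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $1/K^2$ of the edges.

Take a chain with one bundle of $|\Lambda|$ parallel edges for each vertex, so that paths correspond to labelings. For $v\in V$ and $D\subseteq\Lambda$, define a scenario in which the labeling $a$ costs

$$\mathbf 1[a(v)\in D]+\frac1{\deg v}\sum_{f=\{v,w\}\in F}\mathbf 1[\pi_f(a(w))\notin D].$$

This is a nonnegative linear function of the path. A satisfying labeling costs exactly $1$ in every scenario.

Conversely, let $\{a_1,\dots,a_K\}$ have value at most $1$. For $v\in V$, consider $D=\{a_1(v),\dots,a_K(v)\}$. The first term equals $1$ for all $K$ labelings, so the sum vanishes for one of them, say $a_i$. Hence each edge at $v$ is satisfied by using $a_i$ on $W$ and some $a_{i'}$ on $V$. One of these $K^2$ combined labelings therefore satisfies at least a fraction $1/K^2$ of all edges. □

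For the third result, consider the following *general factor problem*. We are given a graph of maximum degree three, and each vertex has $\{1\}$ or $\{0,1,3\}$ as its set of allowed degrees. The feasible solutions are the edge sets with allowed degrees at all vertices. For this problem, (M) can be solved in polynomial time [18].

**Theorem 3** *For the general factor problem with three nonnegative scenarios, it is NP-hard to compute two solutions of value at most $\operatorname{opt}(1)$.*

*Proof* Exact Cover by 3-Sets is NP-complete even if each element lies in at most three sets [11]. In the incidence graph of an instance, allow degree $1$ at the elements and degrees $0,1,3$ at the sets. Number the sets by $i=1,2,\dots$ and the edges at each set by $l=1,2,3$. In scenario $j$, edge $l$ of set $i$ costs $-2\cdot3^i$ if $l=j$, and $3^i$ otherwise.

A set of degree $0$ or $3$ contributes zero, so an exact cover costs zero in all scenarios. For any other solution, let $i$ be the last set of degree $1$ and let $l$ be its chosen edge. In both scenarios $j\ne l$, the cost is at least $3^i-2\sum_{h=1}^{i-1}3^h>0$. Two solutions of value at most zero must therefore include an exact cover. Finally, all solutions have the same number of edges, so we can make the costs nonnegative by adding a constant. □

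## 4 Exchanging Parts of Solutions

From now on, $m$ is fixed and $X\neq\emptyset$ is given by a decomposition of width $r$. After scaling, all costs are integers of absolute value less than $2^L$. They may have either sign. Let $N$ be the maximum of $r$, $2n+1$, $L+1$ and the encoding length of the input. We use the parameters

$$T=m^2,\qquad t=mT+1,\qquad \rho=N^{t2^t},\qquad \kappa=2^{2^m}N^{mT},$$

$$\theta=2\kappa\rho mT,\qquad R=2m\,(16Tt+1)\,N^{2m+1}\,(2\theta N^T)^{2T}.$$

All of them are bounded by polynomials in $N$.

Let $Y$ be a set of at most $t$ nodes that contains the root. The *region* of $q\in Y$ is $E_q$ without the sets $E_p$ of the nodes $p\in Y$ strictly below $q$. The regions, some of which may be empty, partition $\{1,\dots,n\}$. We write $z[A\leftarrow w]$ for the vector that agrees with $w$ on $A$ and with $z$ elsewhere. It is a *crossover* of $z$ with $w$ if $A$ is a union of regions of some such $Y$. Each pair has at most $(2N)^t$ crossovers, among them $z$ itself.

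The first lemma provides feasible crossovers. Its proof follows the rank bound for fooling sets in [9].

**Lemma 1** *Fix $Y$ as above. Among any $\rho+1$ distinct feasible solutions there are two, $z\ne w$, such that $z[A\leftarrow w]\in X$ for every union $A$ of regions of $Y$.*

*Proof* For $q\in Y$, the vector $\varphi_q(x)$ is a multilinear function of the vectors $\varphi_p(x)$ at the topmost nodes $p\in Y$ strictly below $q$. Its coefficients depend only on the variables in the region of $q$. Expanding these vectors in the standard basis writes $\varphi(x)$ as a sum of at most $r^t$ products, in which each factor depends on a single region.

For fixed $A$, the matrix with entries $\varphi(z[A\leftarrow w])$, indexed by the given solutions $z$ and $w$, thus has rank at most $r^t$. The entrywise product of these at most $2^t$ matrices has rank at most $r^{t2^t}\le\rho$. It has $\rho+1$ rows and a nonzero diagonal, so it has a nonzero entry off the diagonal. □

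We next introduce rounded costs. For $A\subseteq\{1,\dots,n\}$, let $c_j(x,A)=\sum_{e\in A}(c_j)_ex_e$. For a *level* $l\in\{0,\dots,L\}$, let $c_j^l$ be the vector $c_j/2^l$ with all entries rounded towards zero. The *label* of $x$ at a node $q$ is the integer $\lambda_j^l(x,q)=c_j^l(x,E_q)$. At level $L$ all labels are zero. Moreover,

$$\big|c_j(x,E_q)-2^l\lambda_j^l(x,q)\big|\le n(2^l-1), \tag{2}$$

$$\big|\lambda_j^{l-1}(x,q)-2\lambda_j^l(x,q)\big|\le n\qquad(l\ge1). \tag{3}$$

For a vector of levels $\ell=(\ell_1,\dots,\ell_m)$, put $\delta_j=2n(2^{\ell_j}-1)$ and

$$Q(z,\ell)=\prod_{j=1}^m\big[c_j^\top z-\delta_j,\ c_j^\top z+\delta_j\big].$$

By (2), this box contains the cost vector of every solution that has the same root labels as $z$ at the levels $\ell$.

The next lemma is the main step. Suppose that in each scenario the costs are either known exactly or the labels are widely spread. Then two crossovers enclose a whole box of this kind, and there is no need to distinguish the solutions inside it.

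**Lemma 2** *Consider a random triple consisting of a solution $z\in X$, a vector of levels $\ell$, and nodes $q_1,\dots,q_m$. Suppose that*

$$\Pr\big[\ell_j=l,\ q_j=p,\ \lambda_j^l(z,p)=\lambda\big]\le 1/R \tag{4}$$

*for all $j$, all levels $l\ge1$, all nodes $p$ and all integers $\lambda$. Then some pair $(z,\ell)$ of positive probability satisfies $Q(z,\ell)\subseteq\operatorname{box}(x,y)$, where $x$ and $y$ are feasible crossovers of $z$ with solutions of positive probability.*

*Proof* Condition on a most likely value of $(\ell,q_1,\dots,q_m)$, which has probability at least $N^{-2m}$. All probabilities below refer to this conditional distribution, and $W\subseteq X$ denotes its support. Let $J=\{j:\ell_j\ge1\}$. If $J$ is empty, the box is a point and we take $x=y=z$. So assume $J\ne\emptyset$.

For $j\in J$ and any interval $I$ of length $a\delta_j$, we have

$$\Pr\big[c_j(z,E_{q_j})\in I\big]\le(a+1)N^{2m+1}/R. \tag{5}$$

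Indeed, by (2) the event leaves at most $2n(a+1)+1\le N(a+1)$ possible labels at $q_j$, and each has probability at most $N^{2m}/R$.

*Step 1: Most solutions have many parts of unusual cost.* A *piece* is a set of the form $E_p\setminus\bigcup_{h\in H}E_h$, where $p$ is a node and $H$ is a set of fewer than $T$ nodes. There are at most $N^T$ pieces. For $j\in J$ put $\Gamma_j=2t\delta_j$, and call a real number $v$ *$j$-popular* for a piece $P$ if

$$\Pr_w\big[\,|c_j(w,P)-v|\le\Gamma_j\big]\ge1/\theta .$$

Such numbers at pairwise distance more than $2\Gamma_j$ correspond to disjoint events, so there are at most $\theta$ of them. Taking a maximal collection shows that the $j$-popular numbers for $P$ lie in at most $\theta$ intervals of length $4\Gamma_j$.

Let $V_j$ consist of the $j$-popular numbers for all pieces, the entries of $c_j$, and zero. Then $V_j$ is covered by $\theta N^T+n+1\le2\theta N^T$ intervals of length $4\Gamma_j$.

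For $z\in W$ and $j\in J$, we construct a set of nodes $H=H_j(z)$, starting from the empty set. Traverse the subtree of $q_j$ in post-order. At node $p$, let $P_p=E_p\setminus\bigcup_{h\in H}E_h$, and add $p$ to $H$ if $c_j(z,P_p)$ is not $j$-popular for $P_p$. Stop as soon as $|H|=T$. The pieces $P_p$ with $p\in H$ are pairwise disjoint and are determined by the final set $H$.

Suppose that the traversal ends with $|H|<T$. Then $E_{q_j}$ is the disjoint union of these pieces and a remainder, which is empty or has popular cost. If $p\in H$ is a leaf, the cost of $P_p$ is zero or an entry of $c_j$. Otherwise $P_p$ is the union of two sets, one for each child. Each of them is empty if the child is in $H$, and has popular cost if not.

Hence $c_j(z,E_{q_j})$ is a sum of $2T$ members of $V_j$. These sums lie in at most $(2\theta N^T)^{2T}$ intervals of length $8T\Gamma_j=16Tt\,\delta_j$. By (5) and the choice of $R$,

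$$\Pr\big[\,|H_j(z)|<T\,\big]\le(2\theta N^T)^{2T}(16Tt+1)N^{2m+1}/R=\frac1{2m}.$$

With probability at least $1/2$, the solution $z$ is therefore *good*, meaning that $|H_j(z)|=T$ for all $j\in J$.

*Step 2: Choosing a pair.* For $z\in W$, let $\Sigma(z)$ be the set of all $\sigma\in\{-1,1\}^m$ for which some feasible crossover $x$ of $z$ with a member of $W$ satisfies

$$\sigma_j\,c_j^\top(x-z)\ge\delta_j\qquad\text{for all }j=1,\dots,m.$$

It suffices to find $z$ and $\sigma$ with $\sigma,-\sigma\in\Sigma(z)$, because the box of the two corresponding crossovers contains $Q(z,\ell)$.

Classify the good solutions by $\Sigma(z)$ and by the sets $H_j(z)$, $j\in J$. There are at most $\kappa$ classes, so some class $Z$ has probability at least $1/(2\kappa)$. For each $j\in J$, its members share the set $H_j$ and the $T$ associated pieces, which we call the *$j$-pieces*.

Call $z$ and $w$ *close* if $|c_j(z,P)-c_j(w,P)|\le\Gamma_j$ for some $j\in J$ and some $j$-piece $P$. The costs of a fixed $z\in Z$ on these pieces are not popular, so a random $w$ is close to $z$ with probability less than $mT/\theta$. Since $\rho mT/\theta=1/(2\kappa)$, we can greedily choose $\rho+1$ members of $Z$ no two of which are close.

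Apply Lemma 1 to these solutions and to the set $Y$ consisting of the root and all $H_j$. We obtain $z,w\in Z$ that are not close and for which all crossovers along regions of $Y$ are feasible.

*Step 3: Choosing a crossover.* Let $j\in J$. Each $j$-piece is a union of at most $t$ regions of $Y$. It therefore contains a region on which the $c_j$-costs of $z$ and $w$ differ by more than $\Gamma_j/t=2\delta_j$. As the $j$-pieces are disjoint, this gives $T$ distinct regions.

Let $A$ be the union of a uniformly random set of regions, and put $d_j=c_j(w,A)-c_j(z,A)$ for all $j$. For $j\in J$ we use Erdős's argument for the Littlewood–Offord problem [10]. Fix the choices outside the $T$ regions just found, and reverse the meaning of "chosen" for those among them with negative difference. The choices with $|d_j|\le\delta_j$ then form an antichain. By Sperner's theorem,

$$\Pr_A\big[\,|d_j|\le\delta_j\big]\le2^{-T}\binom{T}{\lfloor T/2\rfloor}<\frac1{\sqrt T}=\frac1m .$$

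Thus some $A$ satisfies $|d_j|\ge\delta_j$ for all $j\in J$. For $j\notin J$ this holds as well, since $\delta_j=0$.

Choose $\sigma$ with $\sigma_jd_j=|d_j|$ for all $j$. The crossover $z[A\leftarrow w]$ is feasible and has cost vector $Cz+d$, so $\sigma\in\Sigma(z)$. The crossover $w[A\leftarrow z]$ is feasible too, because it is the crossover of $z$ with $w$ along the complement of $A$. Its cost vector is $Cw-d$, so $-\sigma\in\Sigma(w)$. Finally, $\Sigma(w)=\Sigma(z)$ because $z$ and $w$ belong to the same class. □

## 5 Polynomial Algorithms

The algorithm reveals the costs one bit at a time and discards labels that are used only by covered solutions. It passes to a lower level only when few labels remain. Lemma 2 will show that such a step is always available.

A *filter* for scenario $j$ consists of a level $l$ and a set $\Phi$ of pairs $(q,\lambda)$, where $q$ is a node and $\lambda$ an integer. A solution $x$ *passes* the filter if $(q,\lambda_j^l(x,q))\in\Phi$ for every node $q$. For $(q,\lambda)\in\Phi$, let $\Phi|(q,\lambda)$ be obtained by deleting all other pairs at the node $q$.

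**Lemma 3** *Given a filter with at most $NR$ pairs for each scenario, consider the feasible solutions passing all $m$ filters. In time polynomial in $N$, we can find one such solution for every tuple of root labels that occurs among them.*

*Proof* Let $q$ be a node and let $\lambda\in\mathbb Z^m$ be one of the at most $(NR)^m$ tuples of labels allowed at $q$. Let $D(q,\lambda)$ be the set of binary vectors on $E_q$ that have labels $\lambda$ at $q$ and allowed labels at all nodes below $q$. Working upwards, we compute at most $r$ members of $D(q,\lambda)$ whose images under $\varphi_q$ span the same space as the images of all members.

At a leaf there are only two candidates. At an inner node, $D(q,\lambda)$ is the union of the sets $D(q',\lambda')\times D(q'',\lambda'')$ over allowed tuples with $\lambda'+\lambda''=\lambda$. By bilinearity, it suffices to combine the members stored for the children and to select a basis by Gaussian elimination. The vectors $\varphi_q(x)$ have polynomial encoding length, since each bilinear map is used at most once in their evaluation.

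At the root, some member of $D(q,\lambda)$ has $\varphi(x)\ne0$ if and only if a stored member does. □

We organize the filters in a tree of tasks. A *task* $\tau$ of depth $j\in\{0,\dots,m\}$ is a list of filters for the scenarios $1,\dots,j$. Let $X(\tau)$ be the set of feasible solutions passing all of them.

- A task of depth $j<m$ also carries a *working filter* $(l,\Phi)$ for scenario $j+1$. Initially, $l=L$ and $\Phi$ consists of the pairs $(q,0)$ for all nodes $q$. The task has one child for each $(q,\lambda)\in\Phi$, obtained by appending the filter $(l,\Phi|(q,\lambda))$ to its list.
- A task of depth $m$ carries the solutions computed by Lemma 3, called its *representatives*.

Creating a task includes creating all its descendants.

Given $S\subseteq X$, a representative $z$ of a task with levels $\ell$ is *settled* if $Q(z,\ell)\subseteq\operatorname{box}(x,y)$ for some $x,y\in S$. A task of depth $m$ is *open* if it has an unsettled representative. A task of smaller depth is open if it has an open child.

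To *refine* a task with working filter $(l,\Phi)$ and $l\ge1$, we replace this filter by $(l-1,\Phi')$, where

$$\Phi'=\big\{(q,\lambda'):\ |\lambda'-2\lambda|\le n\ \text{ for some }(q,\lambda)\in\Phi\text{ whose child is open}\big\}.$$

We then delete the old descendants of the task and create the new ones.

---

**Algorithm 1** Covering all feasible solutions

---

**Input:** $U=\{c_1,\dots,c_m\}$ and a decomposition of $X$

**Output:** a set $S\subseteq X$ covering every $z\in X$

1: create the task $\tau_0$ of depth $0$ and set $S:=\emptyset$

2: **loop**

3: &emsp; add to $S$ all feasible crossovers of pairs of current representatives

4: &emsp; **if** $\tau_0$ is not open **then return** $S$

5: &emsp; refine an open task with working level $l\ge1$ and at most $R$ open children

6: **end loop**

---

In Step 3, the two representatives may coincide or belong to different tasks.

**Theorem 4** *Let $m$ be fixed and let $X$ be given by a decomposition. For arbitrary rational scenarios, Algorithm 1 computes in polynomial time a set $S\subseteq X$ such that every $z\in X$ satisfies $Cz\in\operatorname{box}(x,y)$ for some $x,y\in S$.*

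*Proof* We first show that the following statements hold throughout, for every task $\tau$.

(a) If $\tau$ has depth less than $m$, every uncovered $x\in X(\tau)$ passes the working filter of $\tau$.

(b) If $X(\tau)$ contains an uncovered solution, then $\tau$ is open.

Statement (a) for all tasks implies (b), by induction from depth $m$ upwards. At depth $m$, an uncovered $x$ has a representative $z$ with the same root labels. Then $Cx\in Q(z,\ell)$, so $z$ is unsettled. At smaller depth, $x$ passes the working filter by (a). It thus belongs to the child given by its root label, and this child is open.

Statement (a) holds for newly created tasks and is preserved when $S$ grows. Suppose that $\tau$ is refined and that $x\in X(\tau)$ is uncovered. For every node $q$, the solution $x$ belongs to the child given by its label at $q$, which is open by (b). By (3), $x$ passes the new working filter. This proves (a) and (b). Since $X(\tau_0)=X$, the returned set covers $X$.

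Next we show that Step 5 can always be executed. Suppose otherwise. Then $\tau_0$ is open, and every open task with positive working level has more than $R$ open children.

Start at $\tau_0$ and repeatedly move to a uniformly random open child. At depth $m$, pick an unsettled representative $z$. Let $\ell_j$ be the working level in the $j$-th move and $(q_j,\mu_j)$ the pair chosen in that move. As $z$ passes the appended filter, we have $\lambda_j^{\ell_j}(z,q_j)=\mu_j$. Given the first $j-1$ moves, each pair is chosen with probability at most $1/R$ whenever $\ell_j\ge1$. Hence (4) holds.

By Lemma 2, the box $Q(z,\ell)$ of some unsettled representative lies in the box of two feasible crossovers of current representatives. Both crossovers were added to $S$ in Step 3, so that representative is settled, a contradiction.

It remains to bound the running time. An initial working filter has at most $N$ pairs, and a refined one has at most $(2n+1)R\le NR$ pairs. Each task is refined at most $L$ times, so it has at most $(L+1)NR\le N^2R$ children during its lifetime. At most $(m+1)(N^2R)^m$ tasks are therefore ever created, and the number of iterations is at most $N$ times this bound. Representatives are computed by Lemma 3, and each pair of them has polynomially many crossovers. Feasibility is tested by evaluating $\varphi$, and settled representatives are recognized by trying all pairs in $S$. □

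**Corollary 1** *Let $m$ be fixed and let $X$ be given by a decomposition. For every $k$, a set of at most $\min\{m,2k\}$ solutions of value at most $\operatorname{opt}(k)$ can be computed in polynomial time. The same holds for the regret version, in which $\min_{x\in X}c^\top x$ is subtracted from the cost in each scenario $c$.*

*Proof* Compute $S$ by Theorem 4. If $2k\ge m$, choose a cheapest member of $S$ for each scenario. By (1), it is optimal for that scenario.

Otherwise $k$ is bounded, so we can enumerate all subsets of $S$ of size at most $2k$ and return a best one. Replacing each member of an optimal $k$-tuple by two solutions covering it yields such a subset. By (1), this replacement does not increase the minimum cost in any scenario. □

**Corollary 2** *For fixed $m$ and every $k$, at most $\min\{m,2k\}$ solutions of value at most $\operatorname{opt}(k)$ can be computed in polynomial time for*

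1. *the shortest path problem with nonnegative costs, or with arbitrary costs in acyclic digraphs;*
2. *the unconstrained binary problem, the selection problem, and the knapsack problem with polynomially bounded integer weights;*
3. *the spanning tree and perfect matching problems in graphs given with a branch decomposition of width $O(\log n)$.*

*For the shortest path problem and $k<m$, this number of solutions cannot be lowered unless* P = NP.

*Proof* Except for shortest paths in graphs with cycles, the algorithms follow from Examples 1 and 2 and Corollary 1.

In the remaining case, form the layered acyclic graph whose paths are the $s$-$t$ walks with fewer than $|V|$ edges. Its optimal value is at most $\operatorname{opt}(k)$. Apply Corollary 1 to this graph and remove the cycles from the walks obtained. As costs are nonnegative, this increases no cost in any scenario. The last statement is Theorem 1. □

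## References

1. Aissi, H., Bazgan, C., Vanderpooten, D.: Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research* **197**(2), 427–438 (2009)
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3), 501–555 (1998)
3. Bárány, I., Lehel, J.: Covering with Euclidean boxes. *European Journal of Combinatorics* **8**, 113–119 (1987)
4. Bazgan, C., Herzel, A., Ruzika, S., Thielen, C., Vanderpooten, D.: Approximating multiobjective optimization problems: How exact can you be? arXiv:2305.15142 (2023)
5. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control* **55**(12), 2751–2766 (2010)
6. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* **243**, 86–111 (2015)
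7. Buchheim, C., Kurtz, J.: Min-max-min robust combinatorial optimization. *Mathematical Programming* **163**, 1–23 (2017)
8. Buchheim, C., Kurtz, J.: Min-max-min robust combinatorial optimization subject to discrete uncertainty. Preprint (2016)
9. Dietzfelbinger, M., Hromkovič, J., Schnitger, G.: A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science* **168**(1), 39–51 (1996)
10. Erdős, P.: On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* **51**, 898–902 (1945)
11. Garey, M.R., Johnson, D.S.: *Computers and Intractability*. Freeman (1979)
12. Hackbusch, W., Kühn, S.: A new scheme for the tensor representation. *Journal of Fourier Analysis and Applications* **15**(5), 706–722 (2009)
13. Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: K-adaptability in two-stage robust binary programming. *Operations Research* **63**(4), 877–891 (2015)
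14. Kouvelis, P., Yu, G.: *Robust Discrete Optimization and Its Applications*. Springer (1996)
15. Kurtz, J.: Approximation guarantees for min-max-min robust optimization and K-adaptability under objective uncertainty. arXiv:2106.03107 (2021)
16. Pálvölgyi, D., Gyárfás, A.: Domination in transitive colorings of tournaments. *Journal of Combinatorial Theory, Series B* **107**, 1–11 (2014)
17. Raz, R.: A parallel repetition theorem. *SIAM Journal on Computing* **27**(3), 763–803 (1998)
18. Shao, S., Živný, S.: A strongly polynomial-time algorithm for weighted general factors with three feasible degrees. In: 34th International Symposium on Algorithms and Computation (ISAAC 2023) (2023)
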